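# Minimax Flow Matching with Neural Networks Trained in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work proves optimal sampling guarantees for flow matching when the velocity field is a ReLU network trained by gradient descent and samples come from deterministic Euler steps. We show that gradient descent on the usual squared loss learns the Jacobian of the velocity field along with its values. As a result the sampler converges in total variation, with no exponential stability factor. Given $n$ observations in dimension $d\ge3$, the projected output has Wasserstein-1 error $O(n^{-1/d})$ for every bounded target, and $O(n^{-(s+1)/(2s+d)})$ over two classes of $s$-smooth targets. The second class allows every $s>0$ and calls for one extrapolation step. These rates are minimax, with no logarithmic factor. The cost of training and sampling is bounded by a power of $n$ that does not depend on the dimension, the depth or the smoothness.

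## 1 Introduction

Flow matching (Lipman et al., 2023; Albergo and Vanden-Eijnden, 2023; Liu et al., 2023) fits a velocity field by least squares and generates data by integrating that field from Gaussian noise. A guarantee for the method has to account for the optimizer, the finite sample and the numerical solver together.

He et al. (2026) give such a statement for two-layer networks trained by gradient descent. Their Wasserstein-1 bound has order $(\log n/n)^{1/(2d+4)}$. Anand, Wang and Soljačić (2026) reach $n^{-1/d}$ in Wasserstein-2, for $d\ge5$ and any fixed depth. Their bounds on the width and the training time become polynomial when noise is injected at every Euler step and the output is projected. They leave open whether the ordinary sampler admits polynomial bounds. Neither result improves when the target is smooth.

The main obstacle is stability. The loss controls an average of the velocity error, and Grönwall's inequality multiplies that error by the exponential of a Lipschitz constant that grows with $n$. This leads to three questions.

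1. *Can gradient descent learn the velocity field at polynomial cost as the terminal noise vanishes?*
2. *Is the learned field accurate in a sense strong enough for deterministic sampling?*
3. *Do the generated samples attain the minimax rate, including for smooth targets?*

**Contributions.** We answer all three questions affirmatively.

1. We give an explicit finite-width bound for gradient descent on all layers of a ReLU network of any fixed depth. It involves no Gram-matrix eigenvalue.
2. We show that the trained network learns the Jacobian of the velocity field, although the loss contains no derivative and the Jacobian of the network is discontinuous.
3. We prove that the unmodified Euler sampler converges in total variation at polynomial cost. With the final projection that He et al. also use, it attains $n^{-1/d}$ without injected noise.
4. We obtain the exact minimax rate $n^{-(s+1)/(2s+d)}$ for smooth targets. To our knowledge, this is the first such result for flow matching with a network trained by gradient descent.

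**Organization.** Section 2 discusses earlier work, Section 3 states the results, and Section 4 describes their limits. Appendices A–C present the lemmas behind each theorem. Appendices D–G contain the proofs.

## 2 Related Works

We build on the statistical theory of generative flows and on the training theory of wide networks.

**Theoretical works on flow-based generative models.** The known smooth rates for neural flow matching concern exact empirical risk minimizers and lose at least logarithmic factors (Fukumizu et al., 2025; Gao and Jiao, 2026). Kunkel and Trabs (2025) connect flow matching to kernel density estimation. They treat our Assumption 2 up to logarithms, with networks whose size may be exponential in a power of $n$. González-Sanz et al. treat the class in our Assumption 3 for $s>1$, in $W_2$ and up to logarithms, with Lipschitz-constrained networks; see Table 1 of Gao and Jiao (2026).

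Total variation bounds for deterministic samplers typically assume a small Jacobian or divergence error (Li et al., 2024; Guan et al., 2026). Huang et al. (2025) deduce this from the $L^2$ error by interpolation, assuming that the estimator has bounded second derivatives. Cai and Li (2025) verify it for a kernel estimator. We borrow the density-ratio argument of Li et al. and the interpolation idea of Huang et al. What we add is the regularity that makes them apply to a trained ReLU network.

Our extrapolation step is Richardson extrapolation along a single trajectory. Related ways to reduce smoothing bias by moving points include data sharpening (Hall and Minnotte, 2002), the inertia step of Lyu et al. (2025) and the higher-order denoisers of Liang (2025). Stéphanovitch (2026) studies the regularity of population velocity fields.

**Training guarantees for overparameterized networks.** We work in the lazy regime (Jacot et al., 2018; Chizat et al., 2019) and count changes of ReLU gates as in Allen-Zhu et al. (2019). Han et al. (2024) analyze score estimation in this regime. Gaur et al. (2026) analyze flow matching under Polyak–Łojasiewicz and flow-stability assumptions.

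The closest work is Anand et al. (2026), whose architecture and initialization we share. Our Lemma A.3 uses the same ridge representation as their Theorem 3.1, which goes back to Barron (1993). Our Theorem 3.1 is an explicit finite-width counterpart of their Proposition 3.2. The main new results are Theorems 3.2–3.4.

## 3 Major Results

Section 3.1 describes the algorithm and the assumptions, and Section 3.2 states the theorems.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. We put $\langle u\rangle=1+|u|$, $\bar u=(u,1)$ and $u_+=\max(u,0)$. The density of $N(0,t^2I)$ is $\varphi_t$, and $\varphi=\varphi_1$. The Wasserstein-$p$ and total variation distances are $W_p$ and $\mathrm{TV}$. The constants $c,C$ depend only on the dimension $d$ and the depth $L$. Where one of Assumptions 1–3 is in force, they may also depend on its fixed parameters.

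### 3.1 Preliminaries, Definitions, and Assumptions

#### 3.1.1 Problem Setup

We observe independent $X_1,\dots,X_n\sim P$ in $\mathbb R^d$, with empirical measure $P_n$. The network is trained on a law $Q$. In the statistical results $Q=P_n$.

**Flow Matching.** We use the path of Lipman et al. (2023) with terminal noise $\sigma\in(0,1/2]$. For independent $X\sim Q$, $G\sim N(0,I_d)$ and $\tau\sim\mathrm{Uniform}[0,1]$, set
$$\sigma_\tau=1-(1-\sigma)\tau,\qquad x_\tau=\sigma_\tau G+\tau X,\qquad y=X-(1-\sigma)G,\qquad z=(x_\tau,\tau).$$
Let $q_\tau$ be the density of $x_\tau$, so that $q_1=Q*\varphi_\sigma$. The velocity field is
$$v(x,\tau)=\mathbb E[y\mid x_\tau=x]=\frac{\mathbb E[X\mid x_\tau=x]-(1-\sigma)x}{\sigma_\tau}.\tag{1}$$
For a field $F$, let $\|F\|_\tau^2=\int|F(x,\tau)|^2q_\tau(x)\,dx$ and $\|F\|_{L^2}^2=\int_0^1\|F\|_\tau^2\,d\tau$.

**Neural Network.** The network has $L\ge1$ hidden layers of width $m$:
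$$\Phi_0=z,\qquad u_l=W_l\bar\Phi_{l-1},\qquad \Phi_l=m^{-1/2}(u_l)_+,\qquad f_\theta(z)=A\Phi_L.$$
Here $W_l=[V_l,b_l]$ includes a bias column, $A\in\mathbb R^{d\times m}$ and $\theta=(A,W)$. The case $L=1$ is the two-layer network. The ReLU derivative at zero is taken to be zero. Let $\Pi$ be the projection onto the ball $\{|x|\le R\}$.

> **Algorithm 1: Data generating procedure.**
> 1. Draw $N$ independent copies of $(X,G,\tau)$.
> 2. Return the corresponding pairs $(z_i,y_i)$.

> **Algorithm 2: Learning and sampling.**
> 1. Set $A^{(0)}=0$ and draw the entries of $W^{(0)}$ independently from $N(0,1)$.
> 2. Run $T$ steps $\theta^{(t+1)}=\theta^{(t)}-\eta\nabla\mathcal L(\theta^{(t)})$ on $\mathcal L(\theta)=\frac1{2N}\sum_i|f_\theta(z_i)-y_i|^2$. Put $f=f_{\theta^{(T)}}$.
> 3. Draw $\hat x_0\sim N(0,I_d)$. With $\tau_k=k/K$, set $\hat x_{\tau_{k+1}}=\hat x_{\tau_k}+K^{-1}f(\hat x_{\tau_k},\tau_k)$ for $0\le k<K$. Interpolate linearly between grid times.
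> 4. Return the plain output $\Pi\hat x_1$ or, for an integer $1\le\nu\le1/\sigma$, the extrapolated output
> $$\Pi\Big((1-\sigma)\sum_{j=1}^{\nu}(-1)^{j-1}\binom{\nu}{j}\,\hat x_{(1-j\sigma)/(1-\sigma)}\Big).\tag{2}$$

Given the trained network, we denote the laws of the two outputs by $\hat P$ and $\hat P_\nu$.

**Remark 1.** He et al. draw the source conditionally on the data point and give it to the network as an input. We use the standard independent coupling, which they list as an open direction. Our algorithm also differs from theirs in having biases, starting the output layer at zero, and reusing each observation with fresh noise. None of their lemmas is used. The extrapolation (2) needs no extra network evaluation.

#### 3.1.2 Assumptions

We consider three classes of targets.

**Assumption 1 (Bounded).** $P$ is supported in $\{|x|\le R\}$, where $R\ge1$. Under this assumption alone we set $s=0$.

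**Assumption 2 (Bounded and Besov).** Assumption 1 holds, and $P$ has a density $\rho$ with $\|\rho(\cdot+h)-\rho\|_{L^1}\le M|h|^s$ for all $h$, where $0<s\le1$.

This class needs no lower bound on the density and allows jumps.

**Assumption 3 (Hölder).** For some $s>0$, $P$ has density $g\varphi$ with $g\ge1/M$. The derivatives of $g$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $M$. Those of the top order are $(s+1-\lceil s\rceil)$-Hölder with constant $M$. Here the support is unbounded, and we set $R=\sqrt d+\sqrt{8\log n}$.

### 3.2 Main Theorems

The first three theorems hold in every dimension and for an arbitrary training law. They use the following condition, in which $c_0\le1$ and $C_0$ are suitable constants depending only on $d$ and $L$.

**Condition 1.** The law $Q$ is supported in $\{|x|\le R\}$ with $R\ge1$, and $\delta\in(0,1)$. With $S=\eta T$ and $B=(R\sqrt{\log S}/\sigma)^{4d+15}$,
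$$\eta\le c_0/R^2,\qquad S\ge\sigma^{-4},\qquad \min(m,N)\ge C_0B^3S^2/\delta.$$

**The Approximation Bound.** Let $\mathsf d(W)=m^{-1/2}\max_l\|W_l-W_l^{(0)}\|_F$.

**Theorem 3.1.** *Under Condition 1, with probability at least $1-\delta$, for all $1\le t\le T$,*
$$\|A^{(t)}\|_F\le CB,\qquad \mathsf d(W^{(t)})\le\frac1{R^2S},\qquad \|f_{\theta^{(t)}}-v\|_{L^2}\le\frac{CB}{\sqrt{\eta t}}.$$

**Remark 2.** The labels $y_i$ are noisy, and the network is not required to interpolate them. This is why no smallest eigenvalue appears.

**The Generalization Bound.** Write $\Delta=f-v$ and $\omega=S^{-4/15}$. We measure both the size and the local slope of the error by
$$\mathcal N_\tau(x)=\frac{|\Delta(x,\tau)|}{\omega}+\sup_{0<|x'-x|\le\omega}\frac{|\Delta(x',\tau)-\Delta(x,\tau)|}{|x'-x|}.$$
This quantity dominates $\|\nabla_xf-\nabla_xv\|$ wherever $f(\cdot,\tau)$ is differentiable.

**Theorem 3.2.** *Under Condition 1, for any given $K$, with probability at least $1-\delta$,*
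$$\sup_{\tau\in[0,1]}\|\Delta\|_\tau\le CBRS^{-1/3},\qquad \frac1K\sum_{k<K}\int\mathcal N_{\tau_k}q_{\tau_k}\le\frac{CBR}{\delta}S^{-1/15}.$$

**Remark 3.** A small loss alone does not imply the second bound. The field $\epsilon\sin(x/\epsilon)$ is uniformly small, yet its flow moves a Gaussian by a constant in total variation (Kunkel and Trabs, 2025). The theorem shows that gradient descent does not produce errors of this kind.

**The Sampling Bound.** The next theorem couples the whole Euler trajectory to the training path.

**Theorem 3.3.** *Suppose that Condition 1 holds and $K\ge1/\sigma$. Fix a network satisfying the conclusion of Theorem 3.2. There are random vectors $\tilde x_k\sim q_{\tau_k}$, defined jointly with $\hat x_0$, such that*
$$\mathbb P(\hat x_{\tau_k}\ne\tilde x_k\text{ for some }k\le K)\le\varepsilon:=C\Big(\frac{R^2}{K\sigma}+\frac{KBR}{\delta S^{1/15}}\Big).$$
*In particular, $\mathrm{TV}(\mathrm{Law}(\hat x_1),Q*\varphi_\sigma)\le\varepsilon$, and $W_p(\hat P,Q)\le\sigma\sqrt d+2R\varepsilon^{1/p}$ for $p\in\{1,2\}$.*

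Our main result follows. Its expectations are over the observations, the training pairs and the initialization.

**Theorem 3.4.** *Let $d\ge3$, $L\ge1$ and $Q=P_n$. Choose*
$$\sigma=n^{-1/(2s+d)},\quad K=\lceil R^4\sigma^{-2s-3}\rceil,\quad \eta=c_0/R^2,\quad T=\lceil n^{195}/\eta\rceil,\quad m,N\ge n^{420}.$$
*The following bounds hold for all large $n$, uniformly over each class.*

*(a) Under Assumption 1, $W_1(\hat P,P)\le Cn^{-1/d}$ in expectation and with probability at least $1-2/n$. If $d\ge5$, then also $(\mathbb EW_2^2(\hat P,P))^{1/2}\le Cn^{-1/d}$.*

*(b) Under Assumption 2,*
$$\mathbb EW_1(\hat P,P)\le Cn^{-\frac{s+1}{2s+d}},\qquad \mathbb E\,\mathrm{TV}(\mathrm{Law}(\hat x_1),P)\le Cn^{-\frac{s}{2s+d}}.$$

*(c) Under Assumption 3, for any $s>0$ and $\nu=\lceil s\rceil+1$,*
$$\mathbb EW_1(\hat P_\nu,P)\le Cn^{-\frac{s+1}{2s+d}},\qquad \big(\mathbb EW_2^2(\hat P_\nu,P)\big)^{1/2}\le C(\log n)^{d/4}\,n^{-\frac{s+1}{2s+d}}.$$

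*Apart from the logarithm in the last bound, no estimator improves any of these rates over its class, provided $M$ exceeds a constant depending on $d$ and $s$.*

**Remark 4.** Part (a) more than doubles the exponent $1/(2d+4)$ of He et al. It attains the rate of Anand et al. with a sampler that is both deterministic and of polynomial cost. Parts (b) and (c) are strictly faster than both results, and the exponent in (c) tends to $1/2$ as $s$ grows. Part (b) also removes the logarithm from the rate of Kunkel and Trabs.

**Remark 5.** By Theorem 3.3, any polynomial $W_1$ or $W_2$ rate of a boundedly supported estimator $Q$ passes to $\hat P$ at polynomial cost. This covers the empirical rates for $d\le2$ and for low-dimensional supports. The degree of the polynomial then depends on $d$ and on the rate.

## 4 Discussion

We have shown that gradient descent and deterministic Euler steps are enough for statistically optimal flow matching. The result has several limits. The exponents 195 and 420 are not optimized and are not practical prescriptions, and we report no experiments. The constants depend on $d$ and $L$, and the choice of $\sigma$ uses $s$. The hidden layers are trained but move very little, so the analysis does not describe feature learning.

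The total variation bounds hold for the completely unmodified sampler, whereas the Wasserstein bounds use the final projection. We therefore settle the question of Anand et al. in total variation, but in $W_2$ only up to that projection. Removing it would require control of the network far from all training inputs, where rare trajectories can make Wasserstein distances diverge (Zhou, 2026).

## A Gradient Descent Analysis

The plan for Theorem 3.1 is to represent $v$ with the initial features and then compare training with a linear recursion. Throughout Appendices A, B and D–F we assume Condition 1, and $C$ never depends on $C_0$. The first lemma controls the smoothness of $v$.

**Lemma A.1.** *Let $\kappa(x)=(R+|x|)^2/\sigma^3$. Formula (1) defines a smooth field for $\tau\in[-1,1+\sigma/2]$. Its derivatives in $(x,\tau)$ satisfy $|\partial^\alpha v|\le C\kappa(x)^{|\alpha|+1}$ for $|\alpha|\le d+4$.*

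Let $\mathcal E_l$ be the event that $\|W_j^{(0)}\|\le3\sqrt m$ for all $j\le l$, and let $\mathcal E=\mathcal E_L$. An $a\times b$ standard Gaussian matrix has norm above $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). Hence $\mathbb P(\mathcal E^c)\le Le^{-m/8}\le\delta/4$.

**Lemma A.2.** *On $\mathcal E$, the following hold for all $l,z,z'$ and every $W$ with $\mathsf d(W)\le1$.*

1. *$|\Phi_l(z;W)|\le C\langle z\rangle$, and $\Phi_l(\cdot\,;W)$ is $C$-Lipschitz.*
2. *$|\Phi_l(z';W)-\Phi_l(z;W^{(0)})|\le m^{-1/2}|u_l(z';W)-u_l(z;W^{(0)})|\le C(|z'-z|+\mathsf d(W)\langle z\rangle)$.*
3. *$\|\nabla_{W_l}(a^\top\Phi_L(z;W))\|_F\le Cm^{-1/2}|a|\langle z\rangle$ for all $a\in\mathbb R^m$.*

Write $\phi(z)=\Phi_L(z;W^{(0)})$ for the initial features.

**Lemma A.3.** *With probability at least $1-\delta/2$, the event $\mathcal E$ holds and there is a matrix $A^\star$, depending only on $W^{(0)}$ and $Q$, with $\|A^\star\|_F\le CB$ and $\|A^\star\phi-v\|_{L^2}\le CB/(RS)$.*

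## B Generalization Analysis

To pass from values to derivatives we need a modulus of continuity for the Jacobian of the features. Define
$$D_l=\mathrm{diag}(\mathbf 1\{u_l>0\}),\qquad J_0=\binom{I_d}{0},\qquad J_l=m^{-1/2}D_lV_lJ_{l-1}.$$
By induction on $l$, the map $\Phi_l$ is piecewise affine along every line in $x$, and $J_l$ gives its derivative there except at finitely many points. Although $J_L$ is discontinuous, it satisfies a Hölder bound at each point, with a constant of bounded mean.

**Lemma B.1.** *There is $H(z)\in[1,\infty]$, depending only on $z$ and $W^{(0)}$, with $\mathbb E[\mathbf 1_{\mathcal E}H(z)]\le C$ for every $z$. On $\mathcal E$, for all $z'$ and all $W$ with $\mathsf d(W)\le1$,*
$$\|J_L(z';W)-J_L(z;W^{(0)})\|\le CH(z)\big(|z'-z|+\mathsf d(W)\langle z\rangle\big)^{1/4}.$$

Theorem 3.2 then follows by comparing derivatives with difference quotients at scale $\omega$.

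## C Sampling Analysis

We first bound the error of one Euler step. The step size is not required to be small relative to the Lipschitz constant of $f$.

**Lemma C.1.** *Let $0<h\le\sigma$, $0\le\tau\le1-h$ and $\mathsf T(x)=x+hf(x,\tau)$. Then*
$$\mathrm{TV}(\mathsf T_\#q_\tau,q_{\tau+h})\le\frac{CR^2h^2}{\sigma_\tau^2}+C\int\mathcal N_\tau q_\tau.$$

These errors add over the steps, which gives Theorem 3.3. Part (b) of Theorem 3.4 then reduces to a bound for the kernel density estimator.

**Lemma C.2.** *Under Assumption 2 with $d\ge3$,*
$$\mathbb EW_1(P_n*\varphi_\sigma,P)\le C\sigma(\sigma^s+n^{-1/2}\sigma^{-d/2}),\qquad \mathbb E\,\mathrm{TV}(P_n*\varphi_\sigma,P)\le C(\sigma^s+n^{-1/2}\sigma^{-d/2}).$$

The bias of a Gaussian kernel is in general no smaller than order $\sigma^2$, so part (c) needs a different argument. Let $v^P$ and $\rho_\tau$ be the velocity and the density of $x_\tau$ when $X\sim P$. They are defined for $0\le\tau<\tau^*:=1/(1-\sigma)$, the time at which $\sigma_\tau$ vanishes. Let $\xi$ solve $\xi_\tau'=v^P(\xi_\tau,\tau)$ with $\xi_0=\hat x_0$.

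**Lemma C.3.** *Under Assumption 3, $\|\nabla_xv^P\|\le C\sigma_\tau^{-(1-s)_+}$. The path $\xi$ extends continuously to $\tau^*$, and $(1-\sigma)\xi_{\tau^*}\sim P$. For $1\le j\le\lceil s\rceil+1$,*
$$|\xi_\tau^{(j)}|\le C\langle\hat x_0\rangle^{2j}\sigma_\tau^{-(j-1-s)_+}.$$

**Lemma C.4.** *Under Assumption 3, with $Q=P_n$, $n\ge4$ and $\tau\in[0,1]$,*
$$\mathbb E\int|v-v^P|\,q_\tau\le\frac{C}{(n\sigma_\tau^d)^{1/2}},\qquad \mathbb E\int|v-v^P|^2q_\tau\le\frac{C(\log n)^{d/2}}{n\sigma_\tau^d}.$$

Together with Theorem 3.3, these lemmas keep the learned trajectory close to $\xi$, which is smooth enough to be extrapolated to $\tau^*$.

## D Proof of Theorem 3.1

**Proof of Lemma A.1.** On the stated range, $\sigma/2\le\sigma_\tau\le2$. We have $v=\int\tilde y\,e^\ell dQ/\int e^\ell dQ$, where
$$\ell=-\frac{|x-\tau X|^2}{2\sigma_\tau^2},\qquad \tilde y=\frac{X-(1-\sigma)x}{\sigma_\tau}.$$
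Direct differentiation gives $|\partial^\alpha\ell|\le C\kappa^{|\alpha|}$ for $|\alpha|\ge1$, and $|\partial^\alpha\tilde y|\le C\kappa^{|\alpha|+1}$. Hence $|\partial^\alpha e^\ell|\le C\kappa^{|\alpha|}e^\ell$. The product and quotient rules finish the proof. ∎

**Proof of Lemma A.2.** We have $\|W_l\|\le4\sqrt m$, and the ReLU is 1-Lipschitz. This gives item 1 by induction. Item 2 follows by induction from
$$u_l(z';W)-u_l(z;W^{(0)})=V_l\big(\Phi_{l-1}(z';W)-\Phi_{l-1}(z;W^{(0)})\big)+(W_l-W_l^{(0)})\bar\Phi_{l-1}(z;W^{(0)}).$$
The gradient in item 3 is $m^{-1/2}D_l(m^{-1/2}V_{l+1}^\top D_{l+1})\cdots(m^{-1/2}V_L^\top D_L)\,a\,\bar\Phi_{l-1}^\top$, and each factor in parentheses has norm at most 4. ∎

**Proof of Lemma A.3.** *Ridge representation.* Let $R_1=R+\sqrt d+\sqrt{8\log S}$ and $\Omega=\{|x|\le R_1\}\times[0,1]$. Gaussian concentration gives $\mathbb P(z\notin\Omega)\le S^{-4}$.

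Take a smooth cutoff $\chi$ that equals one on $\Omega$, is supported in $\{|x|\le2R_1\}\times[-\sigma/2,1+\sigma/2]$, and has $|\partial^\alpha\chi|\le C\sigma^{-|\alpha|}$. By Lemma A.1, the derivatives of $F=\chi v$ up to order $d+4$ have $L^1$ norm at most $C\Lambda$, where $\Lambda=R_1^d(R_1^2/\sigma^3)^{d+5}$. So the Fourier transform satisfies $|\hat F(\zeta)|\le C\Lambda\langle\zeta\rangle^{-d-4}$.

For $\vartheta$ uniform on the unit sphere of $\mathbb R^{d+1}$, Fourier inversion in polar coordinates gives
$$F(z)=\mathbb E_\vartheta\Psi_\vartheta(\vartheta^\top z),\qquad \Psi_\vartheta(u)=c_d\,\mathrm{Re}\int_0^\infty\hat F(r\vartheta)e^{iru}r^d\,dr.$$
The function $\Psi_\vartheta$ and its first two derivatives are bounded by $C\Lambda$. Multiply it by a smooth cutoff that equals one on $[-2R_1,2R_1]$ and vanishes outside $[-3R_1,3R_1]$. This preserves the bounds and the representation on $\Omega$, and now $\Psi_\vartheta(u)=\int\Psi_\vartheta''(\beta)(u-\beta)_+d\beta$.

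Write $w\sim N(0,I_{d+2})$ as $(r\vartheta,-r\beta)$ with $r>0$. Then $r$ and $\vartheta$ are independent, and given them $\beta$ has density $r\varphi(r\beta)$. Let $\pi_0=\mathbb P(1/2\le rR_1\le1)\ge cR_1^{-d-1}$, and define
$$a(w)=\frac{\mathbf 1\{1/2\le rR_1\le1\}\,\Psi_\vartheta''(\beta)}{\pi_0\,r^2\varphi(r\beta)},\qquad F_\infty(z)=\mathbb E[a(w)(w^\top\bar z)_+].$$
Integrating over $\beta$ first shows that $F_\infty=v$ on $\Omega$. Moreover,
$$|a|\le CR_1^{d+3}\Lambda=CR_1^{4d+13}\sigma^{-3d-15}\le CB/R^2.$$
Both $F_\infty$ and $v$ are bounded by $CB\langle z\rangle/R^2$, and $\mathbb E\langle z\rangle^4\le CR^4$. Cauchy–Schwarz gives $\|F_\infty-v\|_{L^2}\le CB/(RS)$.

*Finite width.* All weights and features below are the initial ones. Let $w_{l,r}$ be the $r$-th row of $W_l$, and set
$$A_1=m^{-1/2}[a(w_{1,1}),\dots,a(w_{1,m})],\qquad A_l=2m^{-1/2}A_{l-1}V_l^\top,\qquad A^\star=A_L.$$
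On $\mathcal E_l$ we have $\|A_l\|_F\le CB/R^2$. The vector $A_1\Phi_1$ is an average of $m$ independent terms with mean $F_\infty$.

For $l\ge2$, condition on the earlier layers. Since $\mathbb E[w(w^\top b)_+]=b/2$ for a standard Gaussian vector $w$, the vector $A_l\Phi_l$ is an average of $m$ independent terms with mean $A_{l-1}\Phi_{l-1}$. Each term has second moment at most $12\|A_{l-1}\|_F^2|\bar\Phi_{l-1}|^2$.

Using $\mathbf 1_{\mathcal E}\le\mathbf 1_{\mathcal E_{l-1}}$ and summing over the layers gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|A^\star\phi-F_\infty\|_{L^2}^2\big]\le\frac{CB^2}{R^2m}.$$
By Markov's inequality, the probability that $\mathcal E$ holds and this norm exceeds $B/(RS)$ is at most $CS^2/m\le\delta/4$. ∎

**Proof of Theorem 3.1.** Fix an initialization as in Lemma A.3. Let $\Sigma=\mathbb E[\phi\phi^\top]$ and $Y=\mathbb E[y\phi^\top]=\mathbb E[v\phi^\top]$, with empirical versions $\hat\Sigma$ and $\hat Y$. Since $\operatorname{tr}\Sigma\le CR^2$, a small $c_0$ ensures $0\preceq\eta\Sigma\preceq I$. By Lemma A.3 and Cauchy–Schwarz, there is $C_1\ge1$ with
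$$\|A^\star\|_F\le C_1B,\qquad \|A^\star\Sigma-Y\|_F\le C_1B/S.$$

The fourth moments of $|\phi|$, $|y|$ and $\langle z\rangle$ are at most $CR^4$. By Chebyshev's inequality, outside an event of probability $CR^4S^2/N\le\delta/4$,
$$\|\hat\Sigma-\Sigma\|_F+\|\hat Y-Y\|_F\le\frac1{5S},\qquad \frac1N\sum_i(\langle z_i\rangle+|y_i|)^2\le CR^2.$$
We work on the intersection of these events, which has probability at least $1-3\delta/4$.

The update of the output layer can be written as
$$A^{(t+1)}-A^\star=(A^{(t)}-A^\star)(I-\eta\Sigma)-\eta E_t,\tag{3}$$
$$E_t=\big[\nabla_A\mathcal L(\theta^{(t)})-A^{(t)}\hat\Sigma+\hat Y\big]+\big[A^{(t)}(\hat\Sigma-\Sigma)-(\hat Y-Y)\big]+\big[A^\star\Sigma-Y\big].$$
We claim that for $0\le t\le T$,
$$\|A^{(t)}\|_F\le5C_1B,\qquad \mathsf d(W^{(t)})\le\frac1{R^2S},\qquad \|E_t\|_F\le\frac{3C_1B}S.$$

Suppose that this holds at all earlier times. Then (3) gives $\|A^{(t)}-A^\star\|_F\le C_1B+3C_1B$, which proves the first claim.

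By Lemma A.2, each earlier hidden-layer gradient has Frobenius norm at most $CB^2R^2m^{-1/2}$. Since $B\ge R^4$,
$$\mathsf d(W^{(t)})\le\frac{CSB^2R^2}{m}\le\frac{C}{C_0R^2S}.$$
This proves the second claim when $C_0$ is large.

The first bracket in $E_t$ comes only from the change of features. By Lemma A.2 its norm is at most $CBR^2\mathsf d(W^{(t)})\le C_1B/S$, again for large $C_0$. The other two brackets also have norm at most $C_1B/S$. This closes the induction.

For $0\le a\le1$ we have $a(1-a)^{2j}\le1/(j+1)$. Hence $\|(I-\eta\Sigma)^j\Sigma^{1/2}\|\le(\eta(j+1))^{-1/2}$. Unrolling (3) and using $\eta t\le S$ gives
$$\|(A^{(t)}-A^\star)\phi\|_{L^2}=\|(A^{(t)}-A^\star)\Sigma^{1/2}\|_F\le\frac{C_1B}{\sqrt{\eta t}}+\frac{6C_1B\sqrt{\eta t}}{S}\le\frac{7C_1B}{\sqrt{\eta t}}.$$
Finally, $\|A^\star\phi-v\|_{L^2}$ and $\|f_{\theta^{(t)}}-A^{(t)}\phi\|_{L^2}$ are at most $CB/S\le CB/\sqrt{\eta t}$, by Lemmas A.3 and A.2 respectively. ∎

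## E Proof of Theorem 3.2

**Proof of Lemma B.1.** Unprimed quantities are evaluated at $(z,W^{(0)})$ and primed ones at $(z',W)$. Let $\gamma_{l,r}$ be the $r$-th row of $V_lJ_{l-1}$, and put
$$\Xi_l=\frac1m\sum_{r=1}^m|\gamma_{l,r}|^{8/3}|u_{l,r}|^{-2/3},\qquad H=1+\sum_l\Xi_l.$$
We set $H=\infty$ on the null event that some $u_{l,r}$ vanishes.

The bias $b_{l,r}$ enters $u_{l,r}$ additively and does not enter $\gamma_{l,r}$. Also $\sup_a\mathbb E|a+b_{l,r}|^{-2/3}<\infty$. On $\mathcal E_{l-1}$ we have $\|J_{l-1}\|\le C$. Integrating over the bias and then over $V_l$ gives $\mathbb E[\mathbf 1_{\mathcal E_{l-1}}\Xi_l]\le C$.

Let $\epsilon=|z'-z|+\mathsf d(W)\langle z\rangle$. We have
$$J_l'-J_l=m^{-1/2}\big[D_l'V_l'(J_{l-1}'-J_{l-1})+D_l'(V_l'-V_l)J_{l-1}+(D_l'-D_l)V_lJ_{l-1}\big].$$
The first two terms contribute at most $4\|J_{l-1}'-J_{l-1}\|$ and $C\mathsf d(W)\le C\epsilon^{1/4}$.

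Gate $r$ can change only if $|u_{l,r}|\le|u_{l,r}'-u_{l,r}|$. So the squared Frobenius norm of the third term is at most
$$\frac1m\sum_r\frac{|u_{l,r}'-u_{l,r}|^{1/2}}{|u_{l,r}|^{1/2}}|\gamma_{l,r}|^2\le\Big(\frac{|u_l'-u_l|^2}{m}\Big)^{1/4}\Xi_l^{3/4}\le C\epsilon^{1/2}H^2.$$
Here we used Hölder's inequality and Lemma A.2. Induction on $l$ completes the proof. ∎

**Proof of Theorem 3.2.** We work on the event of probability at least $1-3\delta/4$ constructed in Appendix D.

*A bound at every time.* For fixed $(X,G)$, the point $(x_\tau,\tau)$ moves with velocity $(y,1)$. The network is $CB$-Lipschitz, and Lemma A.1 gives $\|\nabla_{x,\tau}v\|\le C(R+|G|)^4\sigma^{-6}$ along this segment. By Minkowski's inequality, $\tau\mapsto\|\Delta\|_\tau$ is $CBR$-Lipschitz.

By Theorem 3.1, $\int_0^1\|\Delta\|_\tau^2d\tau\le CB^2/S$. So every subinterval of $[0,1]$ of length $S^{-1/3}$ contains a time at which $\|\Delta\|_\tau\le CBS^{-1/3}$. The first assertion follows.

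*The local slope.* Fix $\tau$ and omit it from the notation. Note that $1/S\le\omega\le\sigma$. For $z=(x,\tau)$, put
$$\mathsf J(x)=A^{(T)}J_L(z;W^{(0)})-\nabla_xv(x),\qquad \mathsf m(x)=CBH(z)\langle z\rangle\omega^{1/4}+C\omega\kappa(x)^3.$$
By Lemmas B.1 and A.1, $A^{(T)}J_L(\cdot\,;W^{(T)})-\nabla_xv$ is within $\mathsf m(x)$ of $\mathsf J(x)$ throughout the ball of radius $\omega$ about $x$. Integrating along segments gives
$$|\Delta(x')-\Delta(x)-\mathsf J(x)(x'-x)|\le\mathsf m(x)|x'-x|\qquad\text{for }|x'-x|\le\omega.\tag{4}$$
Taking $x'=x+\omega e_j$, with $e_j$ the coordinate vectors, bounds each column of $\mathsf J(x)$. Substituting that bound into (4) yields
$$\mathcal N_\tau(x)\le C\mathsf m(x)+\frac C\omega\Big(|\Delta(x)|+\sum_{j=1}^d|\Delta(x+\omega e_j)|\Big).$$

Let $b=\omega/\sigma_\tau\le1$. Shifting the Gaussian $G$ and applying Cauchy–Schwarz gives
$$\mathbb E|\Delta(x_\tau+\omega e_j)|=\mathbb E\big[|\Delta(x_\tau)|e^{bG_j-b^2/2}\big]\le e^{1/2}\|\Delta\|_\tau.$$
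We also have $\int\kappa^3q_\tau\le CB$ and $\omega^{1/4}=S^{-1/3}/\omega=S^{-1/15}$. Therefore
$$\int\mathcal N_\tau q_\tau\le CBS^{-1/15}\Big(R+\int H(z)\langle z\rangle q_\tau(x)\,dx\Big).$$
Average over $\tau_0,\dots,\tau_{K-1}$. By Lemma B.1 and Fubini's theorem, the averaged last integral, multiplied by $\mathbf 1_{\mathcal E}$, has expectation at most $CR$. By Markov's inequality it is at most $CR/\delta$ outside a further event of probability $\delta/4$. ∎

## F Proof of Theorem 3.3

**Proof of Lemma C.1.** Write $\sigma'=\sigma_{\tau+h}\ge\sigma_\tau/2$ and $a=h/\sigma'\le1$. Let $\mathbb E_x$ denote expectation given $x_\tau=x$, and put
$$\Gamma(x)=\mathbb E_x[(v-y)G^\top]=\tau\sigma_\tau^{-2}\,\mathrm{Cov}(X\mid x_\tau=x)\succeq0.$$
Differentiating (1) gives $\nabla_xv=(\Gamma-(1-\sigma)I)/\sigma_\tau$. Hence
$$I+h\nabla_xv=\frac{\sigma'}{\sigma_\tau}(I+a\Gamma)\succeq\tfrac12I.\tag{5}$$

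*Injectivity on a large set.* Let $U=\{\mathcal N_\tau\le1/4\}$. Suppose that $x,x'\in U$ and $\mathsf Tx=\mathsf Tx'$. By (5),
$$\tfrac12|x-x'|\le h|\Delta(x)-\Delta(x')|.$$
The right side is at most $h\omega/2$, so $|x-x'|\le\omega$. It is then also at most $h|x-x'|/4$, which forces $x=x'$. Thus $\mathsf T$ is injective on $U$.

*The density ratio.* For almost every $x\in U$, define
$$\ell(x)=\log\frac{q_{\tau+h}(\mathsf Tx)\,|\det\nabla\mathsf T(x)|}{q_\tau(x)}.$$
Given $x_\tau=x$, we have $\mathsf Tx-(\tau+h)X=\sigma'(G+a(f-y))$. Therefore
$$\frac{q_{\tau+h}(\mathsf Tx)}{q_\tau(x)}=\Big(\frac{\sigma_\tau}{\sigma'}\Big)^d\,\mathbb E_x\exp\Big(-aG^\top(f-y)-\frac{a^2}2|f-y|^2\Big).$$
By Jensen's inequality, the logarithm of this ratio is at least
$$d\log\frac{\sigma_\tau}{\sigma'}-a\operatorname{tr}\Gamma-a\Delta^\top\mathbb E_xG-\frac{a^2}2\big(|\Delta|^2+\mathbb E_x|y|^2\big).$$

On $U$, (5) gives $\|(I+h\nabla_xv)^{-1}h\nabla_x\Delta\|\le\mathcal N_\tau\le1/4$. Since $\log(1+t)\ge t-t^2/2$ for $t\ge0$,
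$$\log|\det\nabla\mathsf T|\ge d\log\frac{\sigma'}{\sigma_\tau}+a\operatorname{tr}\Gamma-\frac{a^2}2\|\Gamma\|_F^2-2d\,\mathcal N_\tau.$$
When the two bounds are added, the logarithms and the traces cancel. On $U$ we have $|\Delta|^2\le\mathcal N_\tau$, so
$$\ell\ge-\frac{a^2}2\big(\mathbb E_x|G|^2+\mathbb E_x|y|^2+\|\Gamma\|_F^2\big)-(2d+1)\mathcal N_\tau.\tag{6}$$
Since $\|\Gamma\|_F^2\le\mathbb E_x|y|^2\,\mathbb E_x|G|^2$, the expression in parentheses has mean at most $CR^2$ under $q_\tau$.

*Conclusion.* Let $\mu$ be the measure with density $\mathbf 1_Uq_\tau\min(1,e^\ell)$. Clearly $\mathsf T_\#\mu\le\mathsf T_\#q_\tau$. Because $\mathsf T$ is Lipschitz and injective on $U$, the area formula also gives $\mathsf T_\#\mu\le q_{\tau+h}$. Hence
$$\mathrm{TV}(\mathsf T_\#q_\tau,q_{\tau+h})\le1-\mu(\mathbb R^d)\le\int_{U^c}q_\tau+\int_U(-\ell)_+q_\tau.$$
Markov's inequality bounds the first term by $4\int\mathcal N_\tau q_\tau$, and (6) bounds the second. ∎

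**Proof of Theorem 3.3.** Let $h=1/K$, and let $\mathsf T_k$ be the Euler map at time $\tau_k$. Set $\tilde x_0=\hat x_0$. Given $\tilde x_k\sim q_{\tau_k}$, draw $\tilde x_{k+1}\sim q_{\tau_{k+1}}$ from a maximal coupling with $\mathsf T_k\tilde x_k$. The two trajectories agree unless one of these $K$ couplings fails. Since
$$\sum_{k<K}h^2\sigma_{\tau_k}^{-2}\le h\int_0^1\sigma_\tau^{-2}d\tau=h/\sigma,$$
Lemma C.1 and Theorem 3.2 bound the failure probability by $\varepsilon$. The total variation bound follows.

For the last assertion, the laws of $\Pi\hat x_1$ and $\Pi\tilde x_K$ are within $2R\varepsilon^{1/p}$ in $W_p$. The map $\Pi$ is 1-Lipschitz and fixes $Q$, so the law of $\Pi\tilde x_K$ is within $W_p(Q*\varphi_\sigma,Q)\le\sigma\sqrt d$ of $Q$. ∎

## G Proof of Theorem 3.4

**Proof of Lemma C.2.** Let $0<t\le1$, $X\sim P$ and $X'=X+tG$. For a function $F(x,X)$, bound the variance at each $x$ using $\varphi_t\le t^{-d}$, and then apply Cauchy–Schwarz with weight $\langle x\rangle^{d+1}$. This gives
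$$\mathbb E\int\Big|\int F(x,X)\varphi_t(x-X)\,d(P_n-P)(X)\Big|dx\le\frac{C}{\sqrt{nt^d}}\Big(\mathbb E\big[|F(X',X)|^2\langle X'\rangle^{d+1}\big]\Big)^{1/2}.\tag{7}$$
The total variation bound follows from $F=1$ and $\|\rho*\varphi_\sigma-\rho\|_{L^1}\le M\,\mathbb E|\sigma G|^s$.

For $W_1$, let $\psi$ be smooth and 1-Lipschitz with $\psi(0)=0$. We have $\frac{d}{dt}\psi(X+tG)=G^\top\nabla\psi(X+tG)$. Integrate this identity from $t=\sigma$ to $t=1$ against $P_n-P$ and the law of $G$. Apply (7) with $F=|x|$ at $t=1$, and with $F=(x-X)/t$ under the integral. The resulting bound is uniform in $\psi$, so
$$\mathbb EW_1(P_n*\varphi_\sigma,P*\varphi_\sigma)\le Cn^{-1/2}\Big(1+\int_\sigma^1t^{-d/2}dt\Big)\le Cn^{-1/2}\sigma^{1-d/2}.$$

As in Kunkel and Trabs (2025), the bias gains one order from the test function. By the symmetry of $G$,
$$\int\psi\,(\rho*\varphi_\sigma-\rho)=\frac12\,\mathbb E\int\big(\psi(x+\sigma G)-\psi(x)\big)\big(\rho(x)-\rho(x+\sigma G)\big)dx\le C\sigma^{s+1}.\qquad∎$$

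**Proof of Lemma C.3.** Here $X\sim P$. Let $r=(\sigma_\tau^2+\tau^2)^{1/2}\in[2^{-1/2},2]$, and rotate $(X,G)$ to
$$u=x_\tau/r,\qquad w=(\tau G-\sigma_\tau X)/r.$$
The pair $(u,w)$ has density $g((\tau u-\sigma_\tau w)/r)\,\varphi(u)\varphi(w)$, and $y=\beta_\tau x_\tau-w/r$ with $\beta_\tau=(\tau-(1-\sigma)\sigma_\tau)/r^2$. In particular,
$$\rho_\tau\le M\varphi_r,\qquad \mathbb E\big[|y-v^P|^2\mid x_\tau\big]\le C.\tag{8}$$
With $I_\psi(a,b)=\int g(a-bw)\psi(w)\,dw$, we obtain
$$v^P(x,\tau)=\beta_\tau x-\frac1r\,\frac{I_{w\varphi}}{I_\varphi}\Big(\frac{\tau x}{r^2},\frac{\sigma_\tau}r\Big),\qquad I_\varphi\ge1/M.$$

For a fixed Schwartz function $\psi$ and $0<b\le1$, we claim that $|\partial^\alpha_{a,b}I_\psi|\le Cb^{-(|\alpha|-s)_+}$. To prove this at $a=a_0$, split $g$ into its Taylor polynomial of degree $\lceil s\rceil-1$ at $a_0$ and a remainder bounded by $C|x-a_0|^s$.

The polynomial contributes a polynomial in $(a-a_0,b)$ with bounded coefficients. For the remainder, differentiate the kernel $b^{-d}\psi((a-x)/b)$. The result is $b^{-d-|\alpha|}\tilde\psi((a-x)/b)$ for another Schwartz function $\tilde\psi$. So the remainder contributes at most $Cb^{s-|\alpha|}$, which proves the claim.

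We have $(i-s)_++(j-s)_+\le(i+j-s)_+$ for $i,j\ge0$. The product, quotient and chain rules therefore give, for $|\alpha|\le\lceil s\rceil$,
$$|\partial^\alpha_{x,\tau}v^P|\le C\langle x\rangle^{|\alpha|+1}\sigma_\tau^{-(|\alpha|-s)_+},\qquad \|\nabla_xv^P\|\le C\sigma_\tau^{-(1-s)_+}.$$
Thus $\xi$ exists, satisfies $\langle\xi_\tau\rangle\le C\langle\hat x_0\rangle$, and extends continuously to $\tau^*$.

Differentiating $\mathbb E\psi(x_\tau)$ shows that $\rho_\tau$ solves the continuity equation for $v^P$. For a field of linear growth with a time-integrable Lipschitz constant, such a solution is the image of its initial law under the flow (Ambrosio et al., 2008, Proposition 8.1.8). So $\xi_\tau\sim\rho_\tau$, and in the limit $\xi_{\tau^*}$ has the law of $\tau^*X$.

Finally, $\xi^{(j)}$ equals $(\partial_\tau+v^P\cdot\nabla)^{j-1}v^P$ along the path. This is a sum of products of at most $j$ derivatives of $v^P$, with total order $j-1$. The bounds above give the last assertion. ∎

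**Proof of Lemma C.4.** Fix $(x,\tau)$, and write $q=q_\tau(x)$ and $\rho=\rho_\tau(x)$. Put
$$k_i=\varphi_{\sigma_\tau}(x-\tau X_i)\le\sigma_\tau^{-d},\qquad \zeta_i=\frac{X_i-(1-\sigma)x}{\sigma_\tau}-v^P(x,\tau).$$
Then $q=\frac1n\sum_ik_i$ and $q(v-v^P)=\frac1n\sum_ik_i\zeta_i$. We have $\mathbb Ek_i=\rho$ and $\mathbb E[k_i\zeta_i]=0$, and (8) gives $\mathbb E[k_i|\zeta_i|^2]\le C\rho$.

Let $Z=q|v-v^P|^2$. Jensen's inequality gives $Z\le\frac1n\sum_ik_i|\zeta_i|^2$, so $\mathbb EZ\le C\rho$. We next split according to the size of $q$:
$$\mathbb E[Z\mathbf 1\{q\ge\rho/2\}]\le\frac2\rho\,\mathbb E\Big|\frac1n\sum_ik_i\zeta_i\Big|^2\le\frac{C}{n\sigma_\tau^d},$$
$$\mathbb E[Z\mathbf 1\{q<\rho/2\}]\le\mathbb E[k_1|\zeta_1|^2]\;\mathbb P\Big(\frac1n\sum_{i\ge2}k_i<\frac\rho2\Big)\le C\rho\cdot\frac{16}{n\sigma_\tau^d\rho}.$$
The last step is Chebyshev's inequality. Hence $\mathbb EZ\le C\min(\rho,(n\sigma_\tau^d)^{-1})$.

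By (8), $\rho_\tau$ has mass at most $1/n$ outside a ball of radius $C\sqrt{\log n}$. Integrating in $x$ gives the second bound. The first follows from $\mathbb E[q|v-v^P|]\le(\rho\,\mathbb EZ)^{1/2}$ and $\int\rho_\tau^{1/2}\le C$. ∎

**Proof of Theorem 3.4.** *Parameters.* Take $\delta=1/n$. Since $d\ge3$, we have
$$B\le n^9(\log n)^C,\qquad K\le2R^4n,\qquad n^{195}\le S\le n^{195}+1.$$
For large $n$, Condition 1 therefore holds whenever all observations lie in $\{|x|\le R\}$. The second term of $\varepsilon$ is at most $n^{-2}(\log n)^C$, and $n\sigma^{2s+2}=\sigma^{2-d}$ grows as a power of $n$. It follows that
$$\varepsilon+1/n\le C\sigma^{2s+2}/R^2,\qquad BRS^{-1/3}\le1/n,\qquad n^{-1/2}\sigma^{1-d/2}=\sigma^{s+1}.\tag{9}$$

*Part (a).* By Theorem 3.3 and (9), $W_2(\hat P,P_n)\le C\sigma$ with probability at least $1-1/n$. On the remaining event this distance is at most $2R$. For bounded $P$ and $d>2p$, Theorem 1 of Fournier and Guillin (2015) gives $\mathbb EW_p^p(P_n,P)\le Cn^{-p/d}$. This proves the bounds in expectation.

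Changing one observation changes $W_1(P_n,P)$ by at most $2R/n$. By McDiarmid's inequality, this distance exceeds its mean by more than $R\sqrt{2\log n/n}$ with probability at most $1/n$. This proves the high-probability bound.

*Part (b).* With probability at least $1-1/n$, Theorem 3.3 gives
$$W_1(\hat P,P)\le2R\varepsilon+W_1(P_n*\varphi_\sigma,P),\qquad \mathrm{TV}(\mathrm{Law}(\hat x_1),P)\le\varepsilon+\mathrm{TV}(P_n*\varphi_\sigma,P).$$
The two distances never exceed $2R$ and $1$ respectively. Now apply Lemma C.2 and (9).

*Part (c).* Let $X^*=(1-\sigma)\xi_{\tau^*}$. This vector has law $P$ and is independent of the training. Let $\hat X$ be the vector inside $\Pi$ in (2).

We first extrapolate the exact path. Put $\zeta(t)=\xi_{(1-t)\tau^*}$. Lemma C.3 gives $|\zeta^{(\nu)}(t)|\le C\langle\hat x_0\rangle^{2\nu}t^{s+1-\nu}$. On $[0,\nu\sigma]$, the function $\zeta$ therefore differs from its Taylor polynomial of degree $\nu-1$ at $\nu\sigma$ by at most
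$$\int_0^{\nu\sigma}t^{\nu-1}|\zeta^{(\nu)}(t)|\,dt\le C\langle\hat x_0\rangle^{2\nu}\sigma^{s+1}.$$
The finite difference $\sum_{j=0}^\nu(-1)^j\binom\nu j\zeta(j\sigma)$ vanishes when $\zeta$ is a polynomial of degree below $\nu$. Hence
$$|\hat X-X^*|\le C\langle\hat x_0\rangle^{2\nu}\sigma^{s+1}+C\sup_{\tau\le1}|\hat x_\tau-\xi_\tau|.\tag{10}$$

Next we compare the two paths. With $h=1/K$ and $d_k=|\hat x_{\tau_k}-\xi_{\tau_k}|$, Lemma C.3 gives
$$d_{k+1}\le\big(1+Ch\sigma_{\tau_k}^{-(1-s)_+}\big)d_k+h|f-v^P|(\hat x_{\tau_k},\tau_k)+h\int_{\tau_k}^{\tau_{k+1}}|\xi''|.$$
Since $s>0$, we have $\int_0^1\sigma_\tau^{-(1-s)_+}d\tau\le C$. Linear interpolation adds an error of at most $h\int_0^1|\xi''|$. Iterating the recursion gives
$$\sup_{\tau\le1}|\hat x_\tau-\xi_\tau|\le Ch\sum_{k<K}|f-v^P|(\hat x_{\tau_k},\tau_k)+Ch\langle\hat x_0\rangle^4.\tag{11}$$

Let $\mathcal G$ be the event that all observations lie in $\{|x|\le R\}$, the conclusion of Theorem 3.2 holds, and the coupling of Theorem 3.3 succeeds. Since $P(|x|>R)\le Mn^{-4}$, (9) gives $\mathbb P(\mathcal G^c)\le C\sigma^{2s+2}/R^2$.

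Let $p\in\{1,2\}$, and let $\|\cdot\|_p$ be the $L^p$ norm over all the randomness. Put $\lambda_1=1$ and $\lambda_2=(\log n)^{d/4}$. On $\mathcal G$ we may replace $\hat x_{\tau_k}$ by $\tilde x_k$, whose law given the observations and the training is $q_{\tau_k}$. Theorem 3.2 and Lemma C.4 then give
$$\big\|\mathbf 1_{\mathcal G}\,(f-v^P)(\hat x_{\tau_k},\tau_k)\big\|_p\le CBRS^{-1/3}+C\lambda_pn^{-1/2}\sigma_{\tau_k}^{-d/2}.$$
Moreover, $h\sum_k\sigma_{\tau_k}^{-d/2}\le\int_0^1\sigma_\tau^{-d/2}d\tau\le C\sigma^{1-d/2}$, and $h\le\sigma^{s+1}$. By (9)–(11), we get $\|\mathbf 1_{\mathcal G}(\hat X-X^*)\|_p\le C\lambda_p\sigma^{s+1}$. Finally,
$$\|\Pi\hat X-X^*\|_p\le\|\mathbf 1_{\mathcal G}(\hat X-X^*)\|_p+2R\,\mathbb P(\mathcal G^c)^{1/p}+\|\Pi X^*-X^*\|_p\le C\lambda_p\sigma^{s+1},$$
where the last norm is at most $C/n$ by Cauchy–Schwarz. Given the training, $(\Pi\hat X,X^*)$ is a coupling of $\hat P_\nu$ and $P$. This proves (c).

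*Optimality.* We include the standard argument for completeness; compare Niles-Weed and Berthet (2022). Let $\rho^\circ=\varphi$ in case (c). In cases (a) and (b), let $\rho^\circ$ be a smooth density supported in the unit ball and positive on the cube $[0,1/(2\sqrt d)]^d$.

Split that cube into $J\asymp\sigma^{-d}$ cubes of side $\ell\asymp\sigma$. Fix a smooth nonzero function of mean zero supported in $(0,1)^d$, and let $\psi_j$ be its copy rescaled to the $j$-th cube. For $\iota\in\{0,1\}^J$, put
$$\rho^\iota=\rho^\circ+c_1\ell^s\sum_j\iota_j\psi_j.$$
For small $c_1$ and large $M$, these densities belong to the relevant class. Two of them that differ in one coordinate have $\chi^2$ divergence at most $Cc_1^2\ell^{2s+d}\le1/n$. Their $n$-sample Kullback–Leibler divergence is therefore at most one. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\iota$ has worst-case expected Hamming error at least $cJ$.

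The test function $\ell\sum_j(\iota_j-\iota_j')\psi_j$ is $C$-Lipschitz, so
$$W_1(\rho^\iota,\rho^{\iota'})\ge c\,\ell^{s+1+d}\|\iota-\iota'\|_1.$$
Direct computation gives $\mathrm{TV}(\rho^\iota,\rho^{\iota'})\ge c\,\ell^{s+d}\|\iota-\iota'\|_1$. Rounding any estimator to the nearest $\rho^\iota$ now gives the lower bound $c\sigma^{s+1}$ in $W_1$, and hence in $W_2$, and the lower bound $c\sigma^s$ in total variation. ∎
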